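\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\title{Minimum Leaf and Circuit Counts in Certificates\\ for the Vasc Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the use of AM-GM can be reduced in the certificate of Guo,
Qiu, Cao and Feng for the \(n=9\) Vasc inequality. That certificate uses midpoint
circuits on \(1269\) of its \(40320\) sorted cones. When the P\'olya exponent is
unrestricted, the least possible number of such cones is exactly \(1257\), and the
least possible total number of circuits is exactly \(2664\). For every odd \(n\)
with \(3\le n\le11\), a pattern in the ordering of the variables decides whether a
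sorted cone needs a circuit. For the same \(n\), if arbitrary simplicial cones may
be used to cover the orthant, the least number of cones in a circuit-free
certificate lies between \(2^{n-1}\) and \(3\cdot2^{n-2}+n-1\), whereas with
circuits one cone suffices. The lower bounds are proved by hand. The existence
statements use the published Gram certificate for \(n=11\) and give no bound on
the exponent.
\end{abstract}

\section{Setup}

We begin with the certificate format, then review the known certificates, state
the results, and describe the argument.

\subsection{Convention}

Throughout, \(n\ge3\) is odd, the indices of \(x\) lie in \(\Z_n\), and
\(\one=(1,\ldots,1)\). Put
\[
s_i=x_i+x_{i+1},\qquad D=\prod_i s_i,\qquad D_i=D/s_i,\qquad
C_n=\sum_i\frac{x_{i-1}-x_i}{s_i}.
\]
The Vasc inequality is \(C_n\ge0\) for positive \(x\). Its cleared form is
\begin{equation}\label{eq:P}
P=DC_n=P^+-nD,\qquad P^+=\sum_i(x_{i-1}+x_{i+1})D_i .
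\end{equation}

Linearly independent vectors \(v_1,\ldots,v_n\in\R_{\ge0}^n\) generate a
simplicial cone, on which we write
\[
R(y)=P(y_1v_1+\cdots+y_nv_n),\qquad L(y)=y_1+\cdots+y_n .
\]
A \emph{circuit} is a polynomial \(\mu(y^\alpha+y^\gamma-2y^\beta)\) with
\(\mu>0\), \(\alpha\ne\gamma\) and \(\alpha+\gamma=2\beta\). A \emph{leaf} on the
cone expresses \(L^kR\), for some \emph{exponent} \(k\ge0\), as a polynomial with
nonnegative coefficients plus finitely many circuits. It is an \emph{overlay leaf}
if it uses a circuit, and a \emph{P\'olya leaf} otherwise. Coefficient leaves are
the P\'olya leaves with \(k=0\).

An ordering \(\pi_1,\ldots,\pi_n\) of the indices defines the \emph{sorted cone}
\(x_{\pi_1}\ge\cdots\ge x_{\pi_n}\ge0\). Its generator \(v_a\) is the indicator
vector of \(U_a=\{\pi_1,\ldots,\pi_a\}\), so the \(y_a\) are the gaps and
\(v_n=\one\). A \emph{sorted certificate} has one leaf on each of the \((n-1)!\)
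sorted cones with \(\pi_1=1\). A \emph{covering certificate} is any finite family
of leaves whose cones cover all of \(\R_{\ge0}^n\).

\subsection{Related Work}

Guo, Qiu, Cao and Feng~\cite{nine} proved the case \(n=9\) by a sorted certificate
with \(1269\) overlay leaves. Xu and Yu~\cite{XuYu} proved the case \(n=11\) on
sorted cones, with weighted circuits, exponents at most \(3\), and further
subdivision of \(2231\) cones. Guo, Qiu, Cao, Feng and Gao~\cite{eleven}
independently proved \(n=11\) by Gram certificates. The inequality fails for odd
\(n\ge13\); see~\cite{nine}. Thus the range of \(n\) cannot be extended, but these
papers do not determine which parts of a certificate are unavoidable.
Table~\ref{tab} summarizes our answers.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \(n=9\) & \(n=11\)\\
\midrule
Sorted cones in \cite{nine,XuYu} & \(40320\) & \(3628800\)\\
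Those treated there by circuits or subdivision & \(1269\) & \(270183\)\\
\midrule
Fewest overlay leaves, sorted certificate & \(\mathbf{1257}\) & at least \(60480\)\\
Fewest circuits, sorted certificate & \(\mathbf{2664}\) & not computed\\
\midrule
Fewest leaves, circuit-free covering certificate & \(256\) to \(392\) & \(1024\) to \(1546\)\\
Fewest leaves, covering certificate & \(\mathbf 1\) & \(\mathbf 1\)\\
\bottomrule
\end{tabular}
\caption{Published counts (first block) and the results proved here (other
blocks). The latter allow any exponent.}
\label{tab}
\end{table}

P\'olya's theorem states that a form positive on the standard simplex has positive
coefficients after multiplication by a large power of \(L\). We use the
falling-factorial formula from its classical proof; see~\cite{PR}. Castle, Powers
and Reznick~\cite{CPR} characterized the forms with zeros that acquire nonnegative
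coefficients in this way. This is the closest general result to
Theorem~\ref{thm:criterion}. We argue directly because we must also locate the
coefficients that stay negative. Sloth~\cite{Sloth} used a persistently negative
coefficient near a zero to exclude Bernstein certificates for a particular
polynomial. Coefficient certificates on general simplicial cones are studied
in~\cite{ADHS}. Lemma~\ref{lem:glue} is an elementary variant of known archimedean
local-global arguments; compare~\cite{BSS}.

\subsection{Statement}

\begin{theorem}\label{thm:nine}
Every sorted certificate for \(n=9\) has at least \(1257\) overlay leaves and at
least \(2664\) circuits. Some sorted certificate attains both bounds. On the
\(1257\) cones concerned, \(HR\) has a negative coefficient for every form \(H\)
with \(H(0,\ldots,0,1)>0\).
\end{theorem}

Hence exactly twelve of the \(1269\) overlay leaves of~\cite{nine} can be replaced
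by P\'olya leaves.

The obstruction is combinatorial. Let \(\Gamma\) be the graph on \(\Z_n\) with
edges \(\{i-1,i+1\}\). It is a single cycle because \(n\) is odd. Fix a sorted
cone. A \emph{cut} is a number \(a\in\{1,\ldots,n-1\}\), and it \emph{splits} a
pair of indices if exactly one of them lies in \(U_a\). A set of cuts is
\emph{free} if no two of its members split the same edge of \(\Gamma\). For cuts
\(a<c\), put
\[
\nu(a,c)=\#\{i: i\notin U_c,\ i+1\in U_a\}-\#\{i: i\in U_a,\ i+1\notin U_c\}.
\]
A triple of cuts \(a<b<c\) is \emph{twisted} if it is free and \(\nu(a,c)>0\). A
sorted cone is twisted if it has a twisted triple.

\begin{theorem}\label{thm:criterion}
Let \(n\in\{3,5,7,9,11\}\). Every sorted cone carries a leaf, without subdivision.
It carries a P\'olya leaf if and only if it is not twisted.
\end{theorem}

For example, let \(n\ge7\), let \(x_i\) be smallest and \(x_{i+1}\) largest, and
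let \(x_{i-1},x_{i+3}\) both rank above \(x_{i-2},x_{i+2}\). Then \(1\), \(n-1\)
and a cut between these two pairs form a twisted triple. Up to rotation, this
already gives \((n-2)!/6\) twisted cones.

\begin{theorem}\label{thm:cover}
Let \(n\in\{3,5,7,9,11\}\).
\begin{enumerate}
\item[(a)] Every covering certificate without circuits has at least \(2^{n-1}\)
leaves, and there is one with at most \(3\cdot2^{n-2}+n-1\) leaves.
\item[(b)] There is a covering certificate with one leaf. More precisely,
\((x_1+\cdots+x_n)^kP(x)\) is a sum of circuits for some \(k\).
\end{enumerate}
\end{theorem}

\subsection{Proof Strategy}

The obstruction to P\'olya leaves comes entirely from the constant tuple. The
quadratic term of \(P\) there involves only the differences \(x_{i-1}-x_{i+1}\). A
monomial indexed by a free set receives no contribution from this term, whatever
the exponent, and the cubic term can make its coefficient negative. All other
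coefficients become nonnegative for large exponents, and each surviving negative
coefficient costs exactly one circuit. For \(n=9\), eight configurations account
for all twisted triples, so the counts can be made by hand.

On arbitrary cones, the same quadratic term forces non-obtuse angles at the
constant tuple. This turns Theorem~\ref{thm:cover}(a) into a covering problem.
Part (b) follows by gluing local representations of \(P\) by squares of binomials.

\section{Reductions}

This part reduces the existence of leaves on a sorted cone to the signs of
finitely many coefficients. We expand \(P\) at the constant tuple, locate its
zeros, and then study \(L^kR\) as \(k\) grows.

\subsection{Expansion at the Constant Tuple}

Put \(d_i=x_{i-1}-x_{i+1}\) and \(Q=\sum_i d_i^2\). Since \(\Gamma\) is connected,
\(Q\) vanishes only on constant tuples. Let
\[
\varphi(t)=t-\log(1+t),\qquad
\psi(t)=\tanh\frac t2-\frac t2=-\frac{t^3}{24}+O(t^5).
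\]

\begin{lemma}[Splitting]\label{lem:split}
If all \(s_i>0\), then \(C_n=E+W\), where
\[
E=\sum_i\varphi(d_i/s_i),\qquad W=\sum_i\frac{x_{i+1}-x_i}{s_i}.
\]
For positive \(x\) we have \(W=\sum_i\psi(\log(x_{i+1}/x_i))\). There are forms
\(P^{(j)}\) of degree \(j\) such that
\begin{equation}\label{eq:taylor}
P(t\one+u)=\sum_{j=2}^n t^{n-j}P^{(j)}(u),\qquad P^{(2)}=2^{n-3}Q .
\end{equation}
\end{lemma}

\begin{proof}
We have \(x_{i-1}-x_i=d_i+(x_{i+1}-x_i)\) and \(1+d_i/s_i=s_{i-1}/s_i\). The
cyclic sums of \(\log(s_{i-1}/s_i)\) and of \(\log(x_{i+1}/x_i)\) vanish, which
proves the first two assertions. They give \(C_n(\one+u)=Q(u)/8+O(|u|^3)\). Now
use \(D(\one)=2^n\) and homogeneity.
\end{proof}

\subsection{Zeros of the Cleared Polynomial}

The following published result is our only computer-assisted input.

\begin{proposition}[{\cite[Sections 4 and 5]{eleven}}]\label{prop:input}
Let \(n=11\).
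\begin{enumerate}
\item[(i)] \(\sum_i\partial P/\partial x_i\ge0\) on \(\R_{\ge0}^{11}\).
\item[(ii)] There is a quadratic form \(M\), positive on
\(\R_{\ge0}^{10}\setminus\{0\}\), such that \(M(z)P(z,0)\) is a finite sum of
terms \(z^\alpha\,Y(z)^{T}G\,Y(z)\). In each term, \(Y(z)\) is a vector of
monomials and \(G\) is a positive definite matrix.
\end{enumerate}
\end{proposition}

The equality cases are not classified in~\cite{eleven}, but they can be recovered
from the shape of the identity in (ii).

\begin{lemma}[Strict positivity]\label{lem:strict}
Let \(n\le11\). If \(x\ge0\) is not constant and all \(s_i>0\), then \(P(x)>0\).
Consequently, if \(x\ge0\) is not constant and \(P(x)\le0\), then
\begin{equation}\label{eq:boundary}
x_{i-1}>0=s_i\quad\text{for some }i.
\end{equation}
\end{lemma}

\begin{proof}
The propagation step \(x\mapsto(x_1,\ldots,x_n,x_1,x_n)\), recalled
in~\cite{nine}, adds two opposite terms to the cyclic sum and preserves the
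hypotheses. So assume \(n=11\).

Suppose first that some coordinate vanishes, and rotate so that \(x=(z,0)\). By
(ii), \(P(z,0)\ge0\), and whether equality holds depends only on the support of
\(z\). We may therefore replace all positive coordinates by \(1\). Every nonzero
term of \(W\) then has denominator \(1\), so \(W=0\). Some \(d_i\) is nonzero, so
\(E>0\). Thus \(P(x)>0\).

Now let \(t=\min_i x_i>0\). By (i) and (ii),
\[
0\le P(x-t\one)\le P(x-\tau\one)\le P(x)\qquad(0\le\tau\le t).
\]
If \(P(x)=0\), the polynomial \(\tau\mapsto P(x-\tau\one)\) vanishes identically.
Then \eqref{eq:taylor} gives \(Q(x)=0\), a contradiction.

For the last assertion, \(x\) must have two consecutive zeros. Let \(i\) be the
start of a maximal run of zeros containing them.
\end{proof}

\subsection{Coefficients of Free Sets}

Fix a sorted cone. For a free set \(T\), write \(y^T=\prod_{a\in T}y_a\), and let
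\(\kappa_k(T)\) be the coefficient of \(y^Ty_n^{n+k-|T|}\) in \(L^kR\). In this
subsection we set \(y_n=1\) and work with power series in
\(y'=(y_1,\ldots,y_{n-1})\).

Up to sign, \(d_i\) is the sum of the \(y_a\) over the cuts that split
\(\{i-1,i+1\}\). Hence the pullback \(\bar Q(y')\) of \(Q\) has nonnegative
integer coefficients, and it contains every \(y_a^2\) with \(a<n\). Let \(I\) be
the ideal generated by the monomials of \(\bar Q\). The monomials outside \(I\) are
exactly the \(y^T\) with \(T\) free. Each \(d_i^2\) lies in \(I\), so \(E\in I\)
and
\begin{equation}\label{eq:mod}
R\equiv DW\pmod I .
\end{equation}

To compute \(\kappa_k(T)\) for \(T=\{a_1<\cdots<a_r\}\), we may set the variables
of \(y'\) outside \(T\) to zero. Say that an index has \emph{level} \(p\) if it
lies outside exactly \(p\) of the sets \(U_{a_j}\). On level \(p\), the coordinates
equal \(X_p=1+\sum_{j>p}y_{a_j}\). For \(p<q\), let \(f_{pq}\) be the number of
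steps \(i\to i+1\) from level \(q\) to level \(p\), minus the number from level
\(p\) to level \(q\). Then
\begin{equation}\label{eq:levels}
W\equiv\sum_{q-p\ge3}f_{pq}\,\psi\bigl(\log(X_p/X_q)\bigr)\pmod I .
\end{equation}
Indeed, \(\psi\) is odd, and a term with \(q-p\le2\) is divisible by the cube of a
sum of at most two variables, so it lies in \(I\).

\begin{lemma}[Free coefficients]\label{lem:free}
Let \(T\) be free.
\begin{enumerate}
\item[(a)] If \(|T|\le2\), then \(\kappa_k(T)=0\). If \(T=\{a<b<c\}\) and \(H\) is
any form, the coefficient of \(y^T\) in \(HR\) is
\(-2^{n-2}\nu(a,c)H(0,\ldots,0,1)\).
\item[(b)] If \(|T|\ge3\), then \(\kappa_k(T)=O(k^{|T|-3})\). If moreover the cone
is not twisted, then \(\kappa_k(T)\ge0\) for all large \(k\).
\end{enumerate}
\end{lemma}

\begin{proof}
The series \(W\) begins with \(-\frac1{24}\sum_i(x_{i+1}-x_i)^3\). A step
contributes to \(y_ay_by_c\) only if all three cuts split it. Its contribution is
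\(-1/4\) if it enters \(U_a\), and \(1/4\) if it leaves \(U_a\). The constant term
of \(D\) is \(2^n\), so \eqref{eq:mod} gives (a).

Writing \((k)_j\) for the falling factorial, we obtain
\[
\kappa_k(T)=\sum_{T'\subseteq T,\ |T'|\ge3}(k)_{|T|-|T'|}\,\kappa_0(T').
\]
This proves the growth bound. If the cone is not twisted, every triple \(T'\) in
this sum has \(\kappa_0(T')\ge0\). If one of these values is positive, then
\(\kappa_k(T)>0\) for large \(k\). Otherwise (a) gives, whenever \(q-p\ge3\),
\[
0=\nu(a_{p+1},a_q)=\sum_{p'\le p,\ q'\ge q}f_{p'q'} .
\]
Downward induction on \(q-p\) shows that every \(f_{pq}\) in \eqref{eq:levels}
vanishes. Hence \(\kappa_k(T)=0\).
\end{proof}

\subsection{Large Exponents}

\begin{lemma}[Location of negative coefficients]\label{lem:large}
Let \(n\le11\).
\begin{enumerate}
\item[(a)] Every simplicial cone in \(\R_{\ge0}^n\) that does not contain
\(\one\) carries a P\'olya leaf.
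\item[(b)] On a sorted cone, for all large \(k\), every negative coefficient of
\(L^kR\) occurs at a monomial \(y^Ty_n^{n+k-|T|}\) with \(T\) free.
\end{enumerate}
\end{lemma}

\begin{proof}
For \(f=\sum f_\alpha y^\alpha\) and an exponent vector \(\beta\), put
\[
f[\beta]=\sum_\alpha f_\alpha(\beta)_\alpha,\qquad
(\beta)_\alpha=\prod_a(\beta_a)_{\alpha_a}\ge0 .
\]
When \(|\beta|=n+k\), the coefficient of \(y^\beta\) in \(L^kR\) is
\((k!/\beta!)R[\beta]\).

If either assertion fails, there is a sequence of vectors \(\beta\) with
\(|\beta|\to\infty\) and \(R[\beta]<0\), none of which is of the excepted form in
case (b). Pass to a subsequence with \(\beta/|\beta|\to y^*\). Then
\(R(y^*)=\lim R[\beta]/|\beta|^n\le0\). By Lemma~\ref{lem:strict}, the nonzero
tuple \(x^*=\sum_a y^*_av_a\) satisfies \eqref{eq:boundary} or is constant.

Suppose that \eqref{eq:boundary} holds at \(i\). Regard
\(\ell=x_{i-1}-ns_i\) and \(D_i\) as forms in \(y\). By \eqref{eq:P}, both \(D_i\)
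and \(R-\ell D_i\) have nonnegative coefficients. For each monomial \(y^\alpha\) of
\(D_i\),
\[
(\ell y^\alpha)[\beta]=(\beta)_\alpha\,\ell(\beta-\alpha),\qquad
\ell(\beta-\alpha)/|\beta|\to\ell(y^*)>0 .
\]
Thus \(R[\beta]\ge0\) eventually, a contradiction.

Suppose that \(x^*\) is constant. Then we are in case (b), and
\(y^*=(0,\ldots,0,1)\). Write \(\beta=(\beta',m)\) and \(r=|\beta'|\), so that
\(r/m\to0\). The monomial with exponent \(\beta'\) lies in \(I\), so
\(\bar Q[\beta']\ge1\). Also
\[
\bar Q[\beta']\ge\sum_{a<n}\beta_a(\beta_a-1)\ge\frac{r^2}{n-1}-r .
\]
Together these give \(\bar Q[\beta']\ge c\,r^2\) with \(c=c(n)>0\). By
\eqref{eq:taylor},
\[
R[\beta]=2^{n-3}(m)_{n-2}\,\bar Q[\beta']+O(r^3m^{n-3}),
\]
which is eventually positive. This is again a contradiction.
\end{proof}

\begin{lemma}[One circuit per negative coefficient]\label{lem:repair}
Let \(n\le11\). For all large \(k\), each sorted cone carries a leaf of exponent
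\(k\) whose number of circuits equals the number of free sets \(T\) with
\(\kappa_k(T)<0\).
\end{lemma}

\begin{proof}
For each such \(T\), put \(r=|T|\ge3\), choose distinct \(a,c\in T\), and subtract
from \(L^kR\) the circuit
\[
\tfrac12|\kappa_k(T)|\;y^{T\setminus\{a,c\}}\,y_n^{n+k-r}\,(y_a-y_c)^2 .
\]
By Lemma~\ref{lem:large}(b), this cancels all negative coefficients. Each of the
two positive monomials of the circuit has degree \(r\) in \(y'\) and is divisible
by \(y_a^2\) or \(y_c^2\). By \eqref{eq:taylor}, the part of \(L^kR\) of degree
\(r\) in \(y'\), at \(y_n=1\), is
\[
2^{n-3}\binom{k}{r-2}(y_1+\cdots+y_{n-1})^{r-2}\,\bar Q+O(k^{r-3}).
\]
So these two monomials have positive coefficients of order \(k^{r-2}\). By
Lemma~\ref{lem:free}(b), the total amount subtracted from either is
\(O(k^{r-3})\). The remainder therefore has nonnegative coefficients for large
\(k\).
\end{proof}

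\section{Sorted Certificates}

We now count the twisted cones and the negative free coefficients for \(n=9\).
These counts do not use Proposition~\ref{prop:input}.

\subsection{The Eight Configurations}

Relabel the indices so that vertex \(j\in\Z_9\) stands for \(x_{2j}\). The edges
of \(\Gamma\) become \(\{j,j+1\}\), and a step \(i\to i+1\) becomes \(j\to j+5\).
The \(40320\) sorted cones correspond to the total orders of \(\Z_9\) up to
rotation. We abbreviate sets by strings of digits, and write \(X>Y\) if every
element of \(X\) ranks above every element of \(Y\).

For cuts \(a<c\), let \(A=U_a\) be the top set and \(Z=\Z_9\setminus U_c\) the
bottom set. Let \(\partial A\) consist of the vertices outside \(A\) adjacent to
\(A\), and define \(\partial Z\) likewise. A triple \(a<b<c\) is free exactly when
\(U_b\) contains \(\partial A\) and misses \(\partial Z\). Such a cut \(b\) exists
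exactly when
\[
\operatorname{dist}_\Gamma(A,Z)\ge3\quad\text{and}\quad\partial A>\partial Z .
\]
We then call the pair \((A|Z)\) \emph{separated}. Shrinking \(A\) and \(Z\) to
smaller nonempty top and bottom sets preserves separation, with the same \(b\).

\begin{lemma}[Configurations]\label{lem:types}
Up to rotation, the pairs \((A|Z)\) at distance at least \(3\) with \(\nu>0\) are
\[
(5|0),\ (56|0),\ (5|80),\ (35|0),\ (5|02),\ (356|0),\ (5|802),\ (56|01).
\]
\end{lemma}

\begin{proof}
Some step goes from \(Z\) to \(A\), so assume \(0\in Z\) and \(5\in A\). Then
\(A\subseteq3456\) and \(Z\subseteq8012\). Let \([j]\) be \(1\) if \(j\in A\) and
\(0\) otherwise. We have \(\nu=\sum_{z\in Z}([z+5]-[z+4])\), and the distance
condition gives the following cases.
\[
\begin{array}{c|cccccccc}
Z&0&80&01&02&802&801&012&8012\\ \hline
A\subseteq&3456&345&456&56&5&45&56&5\\
\nu&1-[4]&1-[3]&[6]-[4]&1-[6]&1&0&0&0
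\end{array}
\]
The positive cases are the eight listed pairs and \((45|80)\), which is a rotation
of \((56|01)\).
\end{proof}

\subsection{The Cone Count}

\begin{proposition}[Twisted cones]\label{prop:cones}
Exactly \(1257\) of the \(40320\) sorted cones are twisted.
\end{proposition}

\begin{proof}
Rotate so that the lowest vertex is \(0\), and list orders from highest to lowest.
The rotations of the eight configurations with \(0\in Z\) are those in
Lemma~\ref{lem:types} together with
\[
(6|01),\quad(3|70),\quad(6|013),\quad(3|670),\quad(45|80).
\]
An order is twisted exactly when one of these thirteen pairs occurs as its top and
bottom sets and is separated. Shrink such a pair for as long as it remains among
the thirteen. It then falls into one of the rows below, and each row consists of
twisted orders. A row with \(r\) unplaced vertices, \(u=|\partial A|\) and
\(v=|\partial Z|\) contains \(r!/\binom{u+v}{u}\) orders.
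\[
\begin{array}{cllll}
\text{Row}&\text{Pair}&\text{Order}&\partial A>\partial Z&\text{Count}\\ \hline
G_1&(5|0)&5,\ldots,0&46>18&7!/6=840\\
G_2&(45|80)&4,5,\ldots,8,0&36>17&5!/6=20\\ \hline
E_1&(56|0)&6,5,\ldots,0&47>18&6!/6=120\\
E_2&(356|0)&6,3,5,\ldots,0&247>18&5!/10=12\\
E_3&(6|01)&6,\ldots,1,0&57>28&6!/6=120\\
E_4&(6|013)&6,\ldots,1,3,0&57>248&5!/10=12\\ \hline
F_1&(35|0)&3,5,\ldots,0&246>18&6!/10=72\\
F_2&(356|0)&3,6,5,\ldots,0&247>18&5!/10=12\\
F_3&(3|70)&3,\ldots,7,0&24>168&6!/10=72\\
F_4&(3|670)&3,\ldots,7,6,0&24>158&5!/10=12
\end{array}
\]
The counts sum to \(1292\). Rows with different highest vertices are disjoint.
Within each of the last two blocks, the prescribed positions make the row pairs
\((1,2)\), \((3,4)\) and \((2,4)\) disjoint. In particular, no three rows meet. The
set \(F_1\cap F_4\) is empty because it requires both \(5>2\) and \(2>5\).
Similarly, \(F_2\cap F_3\) requires both \(7>1\) and \(1>7\). Four intersections
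remain:
\[
\begin{array}{lllr}
\text{Rows}&\text{Unplaced}&\text{Conditions}&\text{Count}\\ \hline
E_1\cap E_3&23478&4>8,\ \ 7>28&25\\
E_1\cap E_4&2478&4>8,\ \ 7>248&3\\
E_2\cap E_3&2478&7>2,\ \ 247>8&3\\
F_1\cap F_3&12468&24>6>18&4
\end{array}
\]
In the first line, the admissible orders of \(2,4,7,8\) are \(4728\), \(4782\),
\(7428\), \(7482\) and \(7248\), and vertex \(3\) has five possible places in each.
The total is \(1292-35=1257\).
\end{proof}

\subsection{The Circuit Count}

\begin{proposition}[Negative free coefficients]\label{prop:circuits}
For \(n=9\), the sign of \(\kappa_k(T)\) does not depend on \(k\ge0\). Over the
\(40320\) sorted cones, exactly \(2664\) pairs of a cone and a free set \(T\) have
\(\kappa_k(T)<0\).
\end{proposition}

\begin{proof}
Every cut splits a positive even number of the nine edges, so \(|T|\le4\). By
Lemma~\ref{lem:free}(a), sets of size at most two contribute nothing, and a triple
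has \(\kappa_k(T)=-2^7\nu(a,c)\).

To count twisted triples, fix a configuration \((A|Z)\), and put
\(r=9-|A|-|Z|\), \(u=|\partial A|\) and \(v=|\partial Z|\). Treat the middle cut as
an extra symbol among the \(r\) unplaced vertices. It must lie below \(\partial A\)
and above \(\partial Z\). No configuration has a rotational symmetry, so this one
contributes
\[
|A|!\,|Z|!\,(r+1)!\,\frac{u!\,v!}{(u+v+1)!}.
\]
In the order of Lemma~\ref{lem:types}, the contributions are
\[
1344+336+336+168+168+72+72+96=2592 .
\]

Now let \(T=\{a_1<a_2<a_3<a_4\}\) be free. Each cut splits exactly two edges.
Around \(\Gamma\), the level therefore runs from \(0\) to \(4\) and back in unit
steps, with one repetition. A reflection of \(\Z_9\) preserves \(D\) and changes
the sign of \(W\). If the repeated level is \(0\) or \(4\), the level function is
invariant under a reflection, so \(\kappa_k(T)=0\) by \eqref{eq:mod}.

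Otherwise, rotate so that the only vertex of level \(4\) is vertex \(0\). The only
vertex of level \(0\) is then \(4\) or \(5\). Reflection exchanges these two cases
and changes the sign of \(\kappa_k(T)\). In the second case, vertices
\(0,\ldots,8\) have levels
\[
4,\,3,\,p,\,q,\,1,\,0,\,1,\,2,\,3,\qquad (p,q)\in\{(3,2),(2,2),(2,1)\}.
\]
The only steps that change the level by at least three are \(0\to5\), \(5\to1\) and
\(4\to0\). Thus \(f_{04}=1\) and \(f_{03}=f_{14}=-1\). Put \(t_j=y_{a_j}\). We use
\(\psi(\log(1+h))=-h^3/24+h^4/16+O(h^5)\) with
\[
h=t_1+t_2+t_3+t_4,\qquad h=\frac{t_1+t_2+t_3}{1+t_4},\qquad h=t_2+t_3+t_4 .
\]
Then \eqref{eq:levels} becomes
\[
W\equiv-\tfrac14t_1t_4(t_2+t_3)+\tfrac34t_1t_2t_3t_4\pmod I .
\]
Since \(L^kD=2^9\bigl(1+\sum_j(k+a_j)t_j+\cdots\bigr)\), we obtain
\[
\kappa_k(T)=2^7(3-2k-a_2-a_3)<0\qquad(k\ge0).
\]
Each of the three level functions is compatible with \(3!\,2!\,2!=24\) orders.
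This adds \(72\) pairs, and \(2592+72=2664\).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:nine} and~\ref{thm:criterion}}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Lemma~\ref{lem:repair} supplies a leaf on every sorted cone. If the cone is not
twisted, Lemma~\ref{lem:free} shows that this leaf has no circuits for large
\(k\). If it is twisted, Lemma~\ref{lem:free}(a) gives a negative coefficient of
\(L^kR\) for every \(k\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
Lemma~\ref{lem:free}(a) and Proposition~\ref{prop:cones} give the assertion about
\(H\), and hence the bound \(1257\). In a leaf, every negative coefficient of
\(L^kR\) must occur at the negative monomial of some circuit. A circuit has only
one negative monomial. Proposition~\ref{prop:circuits} therefore gives the bound
\(2664\), even if different cones use different exponents. For large \(k\), the
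leaves of Lemma~\ref{lem:repair} use exactly \(2664\) circuits, all on twisted
cones.
\end{proof}

\section{Covering Certificates}

In this part the cones are no longer prescribed. Two geometric lemmas handle
certificates without circuits, and a gluing lemma produces the single leaf.

\subsection{Acute Cones}

Call a simplicial cone in Euclidean \(\R^m\) \emph{acute} if its \(m\) generators
have pairwise positive inner products, and \emph{non-obtuse} if these inner
products are nonnegative. The first lemma is a standard solid-angle estimate.

\begin{lemma}[Solid angle]\label{lem:angle}
A cover of \(\R^m\) by non-obtuse simplicial cones has at least \(2^m\) members.
\end{lemma}

\begin{proof}
Let \(G\) be the Gram matrix of the unit generators of one cone. Hadamard's
inequality gives \(\det G\le1\), and \(y^TGy\ge|y|^2\) for \(y\ge0\). So the
standard Gaussian measure of the cone is
\[
\frac{\sqrt{\det G}}{(2\pi)^{m/2}}\int_{y\ge0}e^{-y^TGy/2}\,dy\le2^{-m}.\qedhere
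\]
\end{proof}

\begin{lemma}[Acute cover]\label{lem:acute}
The space \(\R^m\) is covered by \(3\cdot2^{m-1}-1\) acute simplicial cones.
\end{lemma}

\begin{proof}
Two rays cover \(\R\). It suffices to turn a cover of \(\R^m\) by \(N\) acute cones
into a cover of \(\R^m\oplus\R e\) by \(2N+1\), where \(e\) is a new orthogonal
unit vector.

In each cone, replace the generators \(u_i\) by \(u_i-\varepsilon\sum_ju_j\). For
small \(\varepsilon>0\), the new cone is acute and its interior contains every
nonzero point of the old one. Rename the new generators \(u_i\), scaled to unit
length. By compactness there is \(\gamma>0\) such that every \(w\in\R^m\) can be
written, in one of the cones, as \(w=\sum c_iu_i\) with all \(c_i\ge\gamma|w|\).
Acuteness also gives \(c_i\le|w|\).

Choose one narrow acute simplicial cone with \(e\) in its interior. For some
\(B>0\), it contains all \(w+te\) with \(t\ge B|w|\). Fix \(0<\delta\le1\) with
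\(2\delta(B+m)\le\gamma\). For each of the \(N\) cones, put \(\bar u=\sum u_i\) and
form two cones, generated by the \(m\) vectors \(u_i-\delta e\) together with
\[
-e\qquad\text{or}\qquad e+2\delta\bar u .
\]
Both are simplicial. Both are acute, because \(\langle u_i,\bar u\rangle\ge1\).

Given \(w+te\), write \(w=\sum c_iu_i\) as above and put \(c=\sum c_i\). If
\(t\le-\delta c\), the point lies in the first of the two cones. If
\(-\delta c\le t\le B|w|\), put \(\tau=(t+\delta c)/(1+2m\delta^2)\). Then
\(0\le\tau\le(B+m)|w|\), and
\[
w+te=\sum_i(c_i-2\delta\tau)(u_i-\delta e)+\tau(e+2\delta\bar u)
\]
has nonnegative coefficients. The narrow cone contains all remaining points.
\end{proof}

\subsection{Gluing Local Representations}

Let \(\Delta\) be the standard simplex, and let \(\mathcal A\) be the ring of
polynomial functions on the hyperplane \(\sum x_i=1\).

\begin{lemma}[Gluing]\label{lem:glue}
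Let \(f\) lie in the ideal of \(\mathcal A\) generated by \(h_1,\ldots,h_r\).
Suppose that, for every \(p\in\Delta\), we can write \(f=\sum g_jh_j\) with
rational functions \(g_j\) that are regular and positive at \(p\). Then
\(f=\sum g_jh_j\) with \(g_j\in\mathcal A\) positive on all of \(\Delta\).
\end{lemma}

\begin{proof}
Fix a representation \(f=\sum f_jh_j\) with \(f_j\in\mathcal A\). At a point \(p\),
clear denominators to get \(\sigma f=\sum g_jh_j\) with
\(\sigma,g_j\in\mathcal A\), \(\sigma(p)=1\) and \(g_j(p)>0\). Then
\[
f=\sum_j\bigl((1-\sigma)f_j+g_j\bigr)h_j
\]
has polynomial coefficients that are positive on a neighborhood of \(p\).

Finitely many such neighborhoods cover \(\Delta\). Let \(f=\sum_jg_{lj}h_j\) be the
corresponding representations, and let \((\chi_l)\) be a subordinate continuous
partition of unity. Each \(\sum_l\chi_lg_{lj}\) is positive on \(\Delta\).
Approximate the \(\chi_l\) uniformly by polynomials \(\tilde\chi_l\), defining the
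last one so that their sum is \(1\). For a close enough approximation, the
polynomials \(\sum_l\tilde\chi_lg_{lj}\) are as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

Let \(V=\{u\in\R^n:\sum u_i=0\}\), with the inner product defined by \(Q\), and
project onto \(V\) along \(\one\).

\begin{proof}[Proof of the lower bound in (a)]
Consider a P\'olya leaf whose cone contains \(\one\). Since \(L^kR\) has
nonnegative coefficients and \(P(\one)=0\), the form \(P\) vanishes on the smallest
face containing \(\one\). By \eqref{eq:taylor}, the only zeros of \(P\) near
\(\one\) are constant tuples. That face is therefore a ray, and we may assume that
\(v_n\) is a positive multiple of \(\one\).

For \(a,b<n\), equation \eqref{eq:taylor} shows that the coefficient of
\(y_ay_by_n^{n+k-2}\) in \(L^kR\) is a positive multiple of the inner product of
the projections of \(v_a\) and \(v_b\). So the cone projects to a non-obtuse
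simplicial cone in \(V\). The cones of the certificate that miss \(\one\) are
closed, and hence miss a neighborhood of it. The projections of the others must
cover \(V\). Now apply Lemma~\ref{lem:angle} with \(m=n-1\).
\end{proof}

\begin{proof}[Proof of the upper bound in (a)]
By Lemma~\ref{lem:acute}, \(V\) is covered by \(3\cdot2^{n-2}-1\) acute cones. For
each of them, with generators \(u_1,\ldots,u_{n-1}\), take
\[
v_a=\one+\varepsilon u_a\quad(a<n),\qquad v_n=\one .
\]
With \(u=\sum_{a<n}y_au_a\), equation \eqref{eq:taylor} gives
\[
R=\sum_{j=2}^n\varepsilon^jL^{n-j}P^{(j)}(u).
\]
Every monomial here has degree at least two in \(y_1,\ldots,y_{n-1}\). By
acuteness, every such monomial has a positive coefficient in \(L^{n-2}Q(u)\). For
small \(\varepsilon>0\), these cones therefore lie in the orthant and carry
coefficient leaves. Their union contains a neighborhood of \(\one\).

For \(1/n<\theta<1\), add the \(n\) cones
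\[
K_i=\Bigl\{x\ge0:\ x_i\ge\theta\sum_jx_j\Bigr\}.
\]
The cone \(K_i\) is generated by the coordinate vector \(e_i\) and the vectors
\(\theta e_i+(1-\theta)e_j\) for \(j\ne i\). It misses \(\one\), so it carries a
P\'olya leaf by Lemma~\ref{lem:large}(a). If \(x\ge0\), \(\sum x_j=n\) and \(x\)
lies in no \(K_i\), then all \(x_i<n\theta\), and hence
\(|x_i-1|\le n(n\theta-1)\). For \(\theta\) close to \(1/n\), such points are
already covered.
\end{proof}

\begin{proof}[Proof of (b)]
Let \(\mathcal M\) be the set of monomials occurring in \(P^++D\). Let
\(\mathcal B\) be the family of the following squares, for \(i<j\):
\[
(x_i-x_j)^2,\qquad
B^+_{ij}=(x_{i-1}x_{j-1}-x_{i+1}x_{j+1})^2,\qquad
B^-_{ij}=(x_{i-1}x_{j+1}-x_{i+1}x_{j-1})^2 .
\]
Let \(w_0\) and \(B_0\) be the sums of the members of \(\mathcal M\) and
\(\mathcal B\). We apply Lemma~\ref{lem:glue} to \(P\) and the products \(wB\) with
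\(w\in\mathcal M\) and \(B\in\mathcal B\).

\emph{Ideal membership.} Let \(\mathfrak m\subset\mathcal A\) be the maximal ideal
of the center \(\one/n\), and let \(\mathfrak a\) be the ideal generated by
\(\mathcal M\). The squares \((x_i-x_j)^2\) generate \(\mathfrak m^2\), and so does
\(\mathcal B\). Since \(\mathfrak a\not\subseteq\mathfrak m\), the ideals
\(\mathfrak a\) and \(\mathfrak m^2\) are comaximal. By \eqref{eq:P} and
\eqref{eq:taylor}, \(P\in\mathfrak a\cap\mathfrak m^2=\mathfrak a\mathfrak m^2\).

\emph{Points other than the center.} At such a point \(p\), we have \(B_0(p)>0\).
It suffices to write \(P=\sum_wg_ww\) with all \(g_w\) regular and positive at
\(p\), and then multiply by \(\sum_BB/B_0=1\). If \(P(p)>0\), then \(w_0(p)>0\), and
we take \(g_w=P/w_0\). Otherwise \eqref{eq:boundary} holds at \(p\) for some \(i\),
and we use
\[
P=(P^++D)-(n+1)\frac{s_i}{x_{i-1}}\cdot x_{i-1}D_i .
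\]
Every \(w\) has a positive coefficient in \(P^++D\). The monomials of
\(x_{i-1}D_i\) belong to \(\mathcal M\), and the factor \(s_i/x_{i-1}\) vanishes at
\(p\). This gives the required representation.

\emph{The center.} Here \(w_0>0\), so it suffices to write \(P=\sum_Bg_BB\) with
all \(g_B\) positive at the center. Modulo \(\mathfrak m^3\), we have \(P\equiv cQ\)
with \(c>0\), and \(B^\pm_{ij}\equiv n^{-2}(d_i\pm d_j)^2\). Moreover,
\[
\sum_{i<j}\bigl((d_i+d_j)^2+(d_i-d_j)^2\bigr)=2(n-1)Q .
\]
The squares on the left span all quadratic forms on \(V\). Indeed, their
differences give the \(d_id_j\) with \(i\ne j\), we have
\(d_i^2=-\sum_{j\ne i}d_id_j\), and the \(d_i\) span the dual of \(V\). Hence, for
small \(\eta>0\), the form \(cQ-\eta\sum_{i<j}(x_i-x_j)^2\) is still a combination
of these squares with strictly positive coefficients. It follows that
\[
P=\sum_{i<j}\bigl(c^+_{ij}B^+_{ij}+c^-_{ij}B^-_{ij}\bigr)
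+\sum_{i<j}(\eta+\rho_{ij})(x_i-x_j)^2
\]
with constants \(c^\pm_{ij}>0\), where the \(\rho_{ij}\in\mathfrak m\) absorb the
remainder in \(\mathfrak m^3\).

Lemma~\ref{lem:glue} now gives \(P=\sum g_{w,B}\,wB\) on the hyperplane, with
polynomials \(g_{w,B}\) positive on \(\Delta\). Homogenize this identity by powers
of \(\sum x_i\), and apply P\'olya's theorem to each homogenized \(g_{w,B}\). For
large \(k\), this expresses \((\sum x_i)^kP\) as a positive combination of
monomials times squares of differences of two monomials. Each such term is a
circuit.
\end{proof}

\section{Limitations}

The quantities minimized here are numbers of leaves and circuits. We give no bound
on the exponents, so the certificates shown to exist need not be faster to verify
than the published ones. Their existence relies on Proposition~\ref{prop:input},
and they are not independent proofs of the inequality. The lower bounds do not use
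that proposition.

Theorem~\ref{thm:nine} concerns unsubdivided sorted cones, and it says nothing
about multipliers that vanish at the constant tuple. The counts were derived by
hand and have not been compared with the data files of~\cite{nine}. For \(n=11\),
Theorem~\ref{thm:criterion} identifies the cones that need circuits, but we have
not enumerated them.

Theorem~\ref{thm:cover}(a) does not determine the exact minimum. It also counts
every cone of the cover. If cyclic rotations of a leaf are counted only once, its
lower bound becomes \(2^{n-1}/n\).

\end{document}
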